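# How Accurate Is the Hyperbolic Graph Distance? Sharp Rates and Limit Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

A shortest path says more about latent geometry when its edges are weighted by the popularity of their endpoints. Shi and Meyer turned this idea into the hyperbolic graph distance (HGD) and bounded its error using two-hop paths and a linearized distance formula. For a typical pair of nodes, their guarantee requires $N\gg e^{\alpha R}$, which excludes sparse networks. In this paper, we determine the error of HGD. With the exact hyperbolic distance and a mild connectivity assumption, the threshold for consistency is $N\gg e^{\alpha R/2}$. At bounded average degree and $1/2<\alpha<1$, the error for a typical connected pair has order $(N^{2-2\alpha}\log N)^{-1/3}$ and an explicit Weibull limit. We also find its sharp order at small angles, and a bias that no node density removes. In the linearized setting of the earlier theorem, we replace the rate $N^{-1/2}$ by the exact rate $N^{-m/(m+1)}$, where $m$ is an explicit integer that grows with the separation of the pair.

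## 1 Introduction

Latent space models explain links by proximity, so estimating latent distances is a basic step in link prediction and graph embedding. The hyperbolic random graph (HRG) of Krioukov et al. [2010] is a standard model of this kind. It produces sparse, clustered networks with power-law degrees.

Hop counts are too coarse to measure distance in an HRG. Shi and Meyer [2026] proposed the hyperbolic graph distance, a shortest path index whose edge costs depend on the radii of the endpoints. Their Theorem 5.1, which we call the *two-hop bound*, shows that HGD is accurate when the two nodes have a well-placed common neighbor. In a sparse HRG, however, a typical pair has no common neighbor. This leaves two questions:

*Does HGD recover latent distances in sparse networks? And how large is its error?*

We answer both with matching upper and lower bounds. As in the two-hop bound, the radii are assumed known.

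### 1.1 Main Contribution and Organization

- In the setting of the two-hop bound, we improve the failure probability from $\exp(-\Theta(N\delta^2))$ to $2\exp(-\Omega(N\delta^{1+1/m}))$. A limit law shows that the new power of $\delta$ is optimal (Theorem 4.1).
- For the exact hyperbolic distance, we find the consistency threshold, the limiting error distribution, and the bias at high density (Theorem 5.1).
- At bounded average degree, we determine the order of the error for distant pairs at every angle, including the logarithmic factors (Theorems 4.2 and 5.2).

**Organization of this paper:** Section 3 sets up the models. Section 4 treats the linearized distance and Section 5 the exact distance. The proofs are in Appendices A–D.

## 2 Related Work

Graph distances in Euclidean latent spaces were analyzed by Díaz et al. [2016] and Arias-Castro et al. [2021]. Dani et al. [2021] reconstructed positions with error below the connection radius, and Huang et al. [2026] study distance recovery on manifolds. For HGD, the two-hop bound is the only earlier consistency result we know of.

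The path cost behind HGD is an instance of degree-dependent first passage percolation. Komjáthy et al. [2023] determine growth exponents of such costs. Consistency of HGD requires the leading constant, and its error is governed by the next term. Our construction in Appendix C adapts their hierarchy of three-edge bridges, which builds on Biskup [2004]. We apply it to the excess of cost over displacement. This excess behaves like a passage time in the superlinear growth phase of Chatterjee and Dey [2016].

The weight coordinates below are those of Bringmann et al. [2019]. The connectivity arguments in Appendix B are of a kind familiar from work on HRGs, such as Friedrich and Krohmer [2018]. Path counts related to those in Appendix A appear, for unweighted one-dimensional graphs, in Kartun-Giles et al. [2021].

## 3 Preliminaries

### 3.1 Hyperbolic Random Graphs

Fix $\alpha>1/2$. Two marked nodes $i,j$ have prescribed positions in a hyperbolic disk of radius $R$. Another $N$ nodes are independent, with uniform angles and radial density $\alpha\sinh(\alpha r)/(\cosh\alpha R-1)$. Nodes $u,v$ are adjacent when $d_{uv}\le R$. In the **exact model**,

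$$\cosh d_{uv}=\cosh(r_u-r_v)+2\sinh r_u\sinh r_v\sin^2(\Delta\theta_{uv}/2).\tag{1}$$

The **linearized model** uses $d_{uv}=r_u+r_v+2\log(\Delta\theta_{uv}/2)$ instead. The two-hop bound is derived under this approximation.

Put

$$M=e^{R/2},\qquad w_u=e^{(R-r_u)/2},\qquad x_u=M\theta_u/2,\qquad \lambda=\frac N{\pi M}.$$

We call $w_u\in[1,M]$ the *weight* of $u$. The positions $x_u$ lie on a circle of diameter $M$. Write $|x_u-x_v|$ for arc distance and $\sigma(u,v)=M\sin(\Delta\theta_{uv}/2)$ for chord distance. Both are metrics on the circle, and $\sigma\le|x_u-x_v|\le\pi\sigma/2$.

The unmarked nodes have mean measure $\lambda f(w)\,dx\,dw$, where

$$f(w)=2\alpha w^{-2\alpha-1}\,\frac{1-(w/M)^{4\alpha}}{(1-M^{-2\alpha})^2},\qquad 1\le w\le M.$$

The average degree has order $\lambda$. For the marked pair, set

$$\theta=\Delta\theta_{ij},\qquad s=\sin\frac\theta2,\qquad c=\cos\frac\theta2,\qquad X=\frac{M\theta}2,\qquad L=Ms.$$

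### 3.2 The Hyperbolic Graph Distance

Give each edge $uv$ the cost $w_uw_v$. Let $T(u,v)$ be the least cost of a path from $u$ to $v$, infinite if there is none, and write $T=T(i,j)$. The index of Shi and Meyer and its error are

$$\mathrm{HGD}(i,j)=r_i+r_j+2\log(T/M),\qquad \mathcal E=\mathrm{HGD}(i,j)-d_{ij}.$$

In the linearized model, $uv$ is an edge exactly when $|x_u-x_v|\le w_uw_v$, so $\mathcal E=2\log(T/X)\ge0$.

The error is also nonnegative in the exact model. Indeed, $e^{(d_{uv}-r_u-r_v)/2}$ satisfies the triangle inequality [Nica and Špakula, 2016, Proposition 5.2], and on an edge it is at most $w_uw_v/M$.

In these coordinates, the two-hop bound assumes $X\ge w_i+w_j$. It gives $\Pr(\mathcal E\le\delta)\ge1-(1-p)^N$, where

$$Np\asymp\lambda X^{1-2\alpha}(w_i+w_j)^{2\alpha}\delta^2\qquad(0<\delta\le1).\tag{2}$$

For bounded weights and a fixed angle, this is of order $Ne^{-\alpha R}\delta^2$.

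### 3.3 Asymptotic Setting

Except in Theorem 4.1, we consider sequences of models with the following properties.

- **(H1)** $L\to\infty$, and $w_i,w_j\le L^\beta$ for a fixed $\beta<1/2$.
- **(H2)** Either $\lambda\ge\log^2L$, or $\alpha<1$ and $\lambda$ is bounded away from zero.

A uniformly chosen pair satisfies (H1) in probability as $R\to\infty$. We write $i\leftrightarrow j$ if the pair is connected by a path. This event has probability bounded away from zero (Lemma B.4).

"Whp" means with probability tending to one, and $Y\asymp_P y$ means that $Y/y$ and $y/Y$ are both bounded in probability. The positive constants $C,c_0$ may change between occurrences. Two scales will appear:

$$K=\lambda L^{1-\alpha}=\frac{s^{1-\alpha}}\pi Ne^{-\alpha R/2},\qquad \Lambda=L^{2-2\alpha}\log L.$$

## 4 Error in the Linearized Model

### 4.1 Increasing Node Density

When $R$ is fixed, (2) gives an error of $O_P(N^{-1/2})$. Longer paths offer more chances for every edge to be close to its maximal length. Their number of hops is limited, because each edge costs at least one.

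**Theorem 4.1.** *In the linearized model, fix $R$ and the marked nodes, with $\theta<\pi$ and $d_{ij}\ne R$. Suppose that $X-w_i-w_j$ is positive and different from $1$, and let $m=\lceil X-w_i-w_j\rceil$. There is $h>0$ such that, for every $z>0$, as $N\to\infty$,*

$$\Pr\big(\mathcal E>z\lambda^{-m/(m+1)}\big)\to\exp\Big(-\frac{h\,(Xz/2)^{m+1}}{(m+1)!}\Big).$$

*Moreover, for all $N$ and $0<\delta\le1$,*

$$\Pr\big(d_{ij}\le \mathrm{HGD}(i,j)\le d_{ij}+\delta\big)\ge1-2\exp\big(-c_0N\delta^{1+1/m}\big),$$

*where $c_0>0$ depends only on $\alpha$, $R$ and the marked nodes.*

The constant $h$ is identified in Appendix A. The theorem improves the rate $N^{-1/2}$ as soon as $X>w_i+w_j+1$.

### 4.2 Bounded Average Degree

At bounded degree and bounded endpoint weights, the right side of (2) tends to zero as $L$ grows. HGD nevertheless converges at a polynomial rate.

**Theorem 4.2.** *In the linearized model, assume (H1), $1/2<\alpha<1$ and $\lambda\asymp1$. Conditionally on $i\leftrightarrow j$,*

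$$\mathcal E\asymp_P\frac1{L^{2-2\alpha}\log L}.$$

The proof, in Appendix C, covers most of the separation with one nearly maximal edge and fills the two remaining gaps recursively.

## 5 Error in the Exact Model

### 5.1 Typical Pairs

In the exact model, edge costs are compared with chords. Splitting a long chord at a point of the circle lengthens the route, so an accurate path must contain one edge that runs from near $i$ to near $j$. The error has three sources: the two endpoint offsets of this edge, and its unused length. This accounts for the third power in the limit law.

The usable range of log-weights on that edge has length approximately

$$H=\min\Big\{\frac1{3\alpha}\log\frac K{s^2},\ \ \log L-\frac43\log(Ks)\Big\}.$$

**Theorem 5.1.** *In the exact model, assume (H1) and (H2), and let $s$ be bounded away from zero.*

*(a) **Threshold.** If $K\to\infty$, then $\mathcal E\to0$ in probability given $i\leftrightarrow j$. Conversely, for every sufficiently small fixed $\delta>0$, we have $\Pr(\mathcal E\le\delta)\le CK\delta$ for large $L$. Hence HGD is inconsistent when $K$ is bounded.*

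*(b) **Limit law.** If $K\to\infty$ and $K=o(L^{3/4})$, then for every $z>0$,*

$$\Pr\Big(\mathcal E>z\Big(\frac{s^4}{K^2H}\Big)^{1/3}\ \Big|\ i\leftrightarrow j\Big)\to e^{-\alpha^2z^3/3}.\tag{3}$$

*(c) **Bias.** For every configuration of the unmarked nodes,*

$$\mathcal E\ge\frac{4(1-c)}{\sqrt L}-O(1/L).$$

*If $K/L^{3/4}\to\infty$, then $\mathcal E=(4(1-c)+o_P(1))/\sqrt L$.*

The lower bounds on the error in (a) and (c) do not use (H2). For $\alpha>1$, (H2) follows from $K\to\infty$.

**Sparse networks.** Take $1/2<\alpha<1$ and $N\sim\nu e^{R/2}$ for any fixed $\nu>0$. At a fixed angle, $H\sim\frac{1-\alpha}{3\alpha}\log N$, and (3) becomes

$$\Pr\Big(\mathcal E>\frac z{(N^{2-2\alpha}\log N)^{1/3}}\ \Big|\ i\leftrightarrow j\Big)\to\exp\Big(-\frac{\alpha(1-\alpha)\nu^{2\alpha}}{9\pi^2s^{2+2\alpha}}\,z^3\Big).$$

Thus HGD is consistent for connected pairs at any constant average degree, however small.

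**The role of the approximation.** Fix an angle, bounded endpoint weights and a large $R$. Part (c) leaves an error of order at least $e^{-R/4}$ even as $N\to\infty$. The two-hop bound therefore cannot be transferred unchanged to the exact model.

### 5.2 Pairs at Small Angles

At small angles, chords and arcs nearly agree. The next theorem gives the transition between the two error rates.

**Theorem 5.2.** *In the exact model, assume (H1), $1/2<\alpha<1$ and $\lambda\asymp1$. For any sequence of angles, conditionally on $i\leftrightarrow j$,*

$$\mathcal E\asymp_P\frac1\Lambda+\Big(\frac{s^4}\Lambda\Big)^{1/3}.$$

*If $s^2\Lambda\to\infty$, the limit law (3) holds.*

The error is therefore not monotone in the angle. Up to logarithmic factors, it is smallest at $\theta=N^{-(1-\alpha)/(2-\alpha)}$, where it has order $\theta^2$. Both theorems of this section are proved in Appendix D.

## 6 Conclusion

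We have determined when HGD recovers the latent distance of a typical pair and how fast it converges. Common neighbors are unnecessary, and bounded average degree suffices when the degree exponent $2\alpha+1$ lies between two and three. The exact and linearized distances lead to different rates.

These results use the true radii. They do not cover the version of HGD in which radii are estimated from degrees. Assumption (H2) also leaves out $\alpha=1$ with average degree growing more slowly than $\log^2L$.

## Appendix A: Proof of Theorem 4.1

Let $0<t<\min(1,\pi M-2X)$, and orient the circle so that $x_j-x_i=X$. Consider a path from $i$ to $j$ of cost at most $X+t$. Its signed edge displacements sum to $X$ modulo $\pi M$. The sum has absolute value at most $X+t$, so it equals $X$.

The *slack* of an edge is its cost minus its displacement. The slacks are nonnegative and sum to at most $t$. Every edge costs at least one, so the path always moves forward.

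Fix nodes $p,q$ with $x_q-x_p=\ell\in(0,X]$. Insert $n\ge1$ random nodes in a specified order, with weights $\omega_1,\dots,\omega_n$, and let

$$Q=w_p\omega_1+\omega_1\omega_2+\dots+\omega_nw_q.$$

Given weights with $\ell\le Q\le\ell+t$, the positions making all slacks nonnegative form a simplex of volume $(Q-\ell)^n/n!$. The probability of a forward path with total slack at most $t$ is therefore

$$(\pi M)^{-n}\,\mathbb E\Big[\frac{(Q-\ell)^n}{n!};\ \ell\le Q\le\ell+t\Big]=O(t^{n+1}).\tag{4}$$

The bound is uniform in $p,q$. Indeed, $Q$ is affine in $\omega_1$ with slope at least $2$, so it has a right-continuous density bounded by $\sup f$.

Let $h$ be this density at $X$ for $(p,q,n)=(i,j,m)$. The minimum of $Q$ is $w_i+w_j+m-1<X$, and its maximum is at least $2M>X$. Since $f>0$ on $(1,M)$, we have $h>0$.

Choose $t$ with $2\log(1+t/X)=z\lambda^{-m/(m+1)}$. Call a path from $i$ to $j$ *successful* if its cost is at most $X+t$. By (4), the number $Z$ of successful paths with $m$ inner nodes satisfies

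$$\mathbb EZ\to h(Xz/2)^{m+1}/(m+1)!.$$

Whp there is no other successful path:

- A direct edge is excluded for small $t$, because $d_{ij}\ne R$ means $w_iw_j\ne X$.
- For $1\le n<m$ inner nodes, the expected count is $O(N^nt^{n+1})=o(1)$.
- For $n>m$, use $Q\ge w_i+w_j+n-1+\sum_k(\omega_k-1)$. For small $t$, success requires $n=m+1$, $X-w_i-w_j=m$ and all $\omega_k\le1+t$. Then $m\ge2$ by assumption, and the expected count is $O((Nt^2)^{m+1})=o(1)$.

We now apply Theorem 1 of Arratia et al. [1989]. Suppose each indicator in a sum $Z$ is independent of all indicators outside its neighborhood. Then $|\Pr(Z=0)-e^{-\mathbb EZ}|\le b_1+b_2$. Here $b_1$ sums products of expectations over neighboring pairs, and $b_2$ sums expectations of products over distinct neighboring pairs.

Index the indicators by ordered $m$-tuples of nodes, and call two tuples neighbors if they share a node. Then $b_1=O(1/N)$. Distinct successful tuples have different node sets, since positions increase along a path. Given a successful tuple, a neighboring one therefore has $n$ new nodes with $1\le n<m$. Applying (4) to each run of new nodes bounds its conditional success probability by $O(t^{n+1})$. Hence

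$$b_2=O\Big(\sum_{1\le n<m}N^nt^{n+1}\Big)=o(1),$$

which proves the limit law.

By the limit law, for large $C$, a group of $n=\lceil C\delta^{-1-1/m}\rceil$ random nodes gives error at most $\delta$ with probability at least $1/2$. Adding nodes cannot increase $T$. Using $\lfloor N/n\rfloor$ disjoint groups bounds the failure probability by $2^{-\lfloor N/n\rfloor}$. ∎

## Appendix B: Supplemental Lemmas

From now on (H1) holds and $L$ is large.

### B.1 Edges and Distances

**Lemma B.1.** *In the exact model:*

1. *Every edge satisfies $\sigma(u,v)\le w_uw_v$.*
2. *If $w_u\ge w_v$ and $\sigma(u,v)\le w_uw_v-w_u^3/(w_vM^2)$, then $uv$ is an edge.*
3. *$\mathcal E=2\log(T/L)+O(L^{-2})$.*

*Proof.* By (1), adjacency is equivalent to

$$\sigma(u,v)^2\le(w_uw_v)^2\,\frac{(1-e^{r_u-r_v-R})(1-e^{r_v-r_u-R})}{(1-e^{-2r_u})(1-e^{-2r_v})}.$$

If $r_u+r_v\ge R$, the fraction is at most one. Otherwise $w_uw_v\ge M\ge\sigma(u,v)$. This proves part 1. The fraction is at least $(1-e^{|r_u-r_v|-R})^2$, which proves part 2.

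For part 3, multiply (1) by $2M^2e^{-r_i-r_j}$. Use $d_{ij}\ge|r_i-r_j|$ and $M^2e^{-2r_i}=w_i^4/M^2\le1$, and likewise for $j$. This gives $M^2e^{d_{ij}-r_i-r_j}=L^2+O(1)$. ∎

Parts 1 and 2 also hold in the linearized model, with arc distance in place of $\sigma$.

### B.2 Counting Pairs

The total variation distance between $\mathrm{Bin}(N,p)$ and $\mathrm{Poisson}(Np)$ is at most $p$ [Barbour and Hall, 1984]. Thus the nodes in a region of sampling probability $o(1)$ can be coupled to agree whp with a Poisson process of the same mean measure. We use Poisson independence only in such regions: among weights above a threshold tending to infinity, or within distance $o(M)$ of the marked nodes.

With $P=w_uw_v$, pairs of unmarked nodes with weights $o(M)$ have mean measure

$$(1+o(1))\,4\alpha^2\lambda^2P^{-2\alpha-1}\,dx_u\,dx_v\,dP\,d\log w_u.\tag{5}$$

This is an upper bound for all weights. For a fixed $u$, the mean measure of $v$ is at most

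$$C\lambda w_u^{2\alpha}P^{-2\alpha-1}\,dx_v\,dP.\tag{6}$$

**Lemma B.2.** *Let $Z$ count the pairs satisfying a given relation, with one point from each of two independent finite Poisson processes. Suppose that $\mu=\mathbb EZ>0$, and that every possible point has at most $\eta$ partners in expectation. Then*

$$\Pr(Z=0)\le\frac{1+2\eta}\mu,\qquad|\Pr(Z=0)-e^{-\mu}|\le\sqrt{\eta\mu}+\eta\mu.$$

*Proof.* Counting pairs that share a point gives $\operatorname{Var}Z\le\mu(1+2\eta)$. Chebyshev's inequality gives the first bound.

For the second, consider the partner sets of the points of the first process. Let $Y$ be the mean measure of their union, and $Y'$ the sum of their mean measures. Then $\Pr(Z=0)=\mathbb Ee^{-Y}$, $\mathbb EY'=\mu$ and $\operatorname{Var}Y'\le\eta\mu$. The difference $Y'-Y\ge0$ is at most the total measure of the pairwise intersections, whose expectation is at most $\eta\mu$. Thus $\mathbb E|Y-\mu|\le\sqrt{\eta\mu}+\eta\mu$, and the bound follows. ∎

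### B.3 A Backbone of Cheap Paths

The next two lemmas hold in both models under (H2). Set

$$\zeta=(\log L)^{-1/4},\qquad W=\begin{cases}1&\text{if }\lambda\ge\log^2L,\\(\log L)^{1/(1-\alpha)}&\text{otherwise.}\end{cases}$$

A *backbone node* has weight in $[W,(1+\zeta)W]$. An arc of length $\zeta W^2/2$ contains in expectation at least $c_0\lambda\zeta^2W^{2-2\alpha}\ge c_0\log^{3/2}L$ of them. By a union bound, whp every arc of length $\zeta W^2$ within distance $5L$ of $i$ contains one.

**Lemma B.3.** *Whp, all nodes $p,q$ within arc distance $2L$ of $i$ with weights in $[W,M/2]$ satisfy*

$$T(p,q)\le(1+C\zeta)|x_p-x_q|+CW(w_p+w_q).$$

*Proof.* Place arcs of length $\zeta W^2$ with centers running from $x_p$ to $x_q$ in steps of $(1-2\zeta)W^2$, the last step possibly shorter. Choose a backbone node in each arc. Consecutive choices are within $(1-\zeta)W^2$, so by Lemma B.1 they are equal or adjacent. Each step costs at most $(1+\zeta)^2W^2$. The same lemma joins $p$ and $q$ to the first and last choices, at total cost at most $2W(w_p+w_q)$. ∎

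Let $J$ be a shortest arc from $x_i$ to $x_j$.

**Lemma B.4.** *There is an event $\mathcal A$ with $\Pr(\mathcal A)\ge c_0$ that agrees whp with $\{i\leftrightarrow j\}$. It is certain if $W=1$. Otherwise it depends only on nodes of weight at most $\log^CL$ within distance $\log^CL$ of $i$ or $j$. Whp on $\mathcal A$, there is a node $i'$ on $J$ with*

$$W\le w_{i'}\le\max(w_i,2W),\qquad|x_i-x_{i'}|+T(i,i')\le\log^CL,$$

*and a corresponding node $j'$.*

*Proof.* We define $\mathcal A=\mathcal A_i\cap\mathcal A_j$. If $w_i\ge W$, let $\mathcal A_i$ be certain and take $i'=i$.

Otherwise $\alpha<1$ and $c_0\le\lambda<\log^2L$. Choose a power $V\ge4W$ of $\log L$ with $\lambda WV^{1-2\alpha}\to0$, and put

$$U=\{w\le V,\ |x-x_i|\le3WV\}.$$

Let $\mathcal A_i$ be the event that a path inside $U$ joins $i$ to a node of weight at least $W$.

Consider the boxes $\{|x-x_i|\le4^k/8,\ 2^k\le w<2^{k+1}\}$ for $0\le k\le\lceil\log_2W\rceil$. If all are occupied, one node from each gives such a path. In the Poisson coupling this has probability at least

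$$\prod_{k\ge0}\big(1-e^{-c_04^{k(1-\alpha)}}\big)>0.$$

The events at $i$ and $j$ are independent in that coupling, so $\Pr(\mathcal A)\ge c_0$.

Whp $U$ contains at most $\log^CL$ nodes, and each edge inside it costs at most $V^2$. On $\mathcal A_i$, Lemma B.3 extends the path to a backbone node $i'$ on $J$ within $W^2$ of $i$, at polylogarithmic total cost. The same lemma connects $i'$ to $j'$.

Conversely, suppose that $i\leftrightarrow j$ and $w_i<W$. Follow a path from $i$ to $j$ until its first node $v$ with $w_v\ge W$ or $|x_v-x_i|>W^2$. Then $|x_v-x_i|\le W^2+2Ww_v$, so $v\ne j$. The expected number of nodes with $w>V$ and $|x-x_i|\le3Ww$ is $O(\lambda WV^{1-2\alpha})=o(1)$. Hence whp this initial path lies in $U$.

If $w_v\ge W$, then $\mathcal A_i$ holds. Otherwise all nodes of the initial path have weight below $W$, and one of its edges spans the position of a backbone node $b\in U$. The endpoint $u$ nearer to $b$ satisfies $|x_u-x_b|\le(\pi/4)w_uw_b$. It is therefore adjacent to $b$, and again $\mathcal A_i$ holds. ∎

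## Appendix C: Proof of Theorem 4.2

Here $\alpha<1$ and $\lambda\asymp1$. We prove both bounds for both models, since Appendix D also needs them.

### C.1 The Upper Bound

**Proposition C.1.** *There is a random variable $D=O_P(L/\Lambda)$ such that whp*

$$T(p,q)\le|x_p-x_q|+D+(w_p^3+w_q^3)/M^2$$

*for all nodes $p,q$ on $J$ with weights at least $W$ and $|x_p-x_q|\ge2W(w_p+w_q)$.*

*Proof.* The slack of a pair is $w_uw_v-|x_u-x_v|$. Call a node *light* if its weight lies in $[W,2W]$.

**Step 1: exits to light nodes.** Let $u$ lie on $J$, with $W\le w_u\le X/(2W)$. Consider the region

$$W\le w\le2W,\qquad 0\le w_uw-w_u^3/M^2-(x-x_u)\le W^2/2.$$

It lies to the right of $u$, within distance $2Ww_u$, and its mean measure is at least $c_0W^{2-2\alpha}=c_0\log^2L$. By Lemma B.1, every node in it is adjacent to $u$. The same is true of the reflected region.

There are $O(L)$ nodes on $J$ in expectation. Thus whp every such $u$ has on each side a light neighbor within $2Ww_u$, with slack at most $W^2+w_u^3/M^2$. Call these neighbors its *exits*.

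**Step 2: bridges.** Put $\gamma=(2\alpha-1)/4$, and fix an integer $B$ with $B^\gamma\ge2$. Let $\ell_k=XB^{-k}$, and let $k_*$ be the first index with $\ell_k<L^\gamma$. Then $2^{k_*}=O(L^\gamma)$.

At level $k<k_*$, divide $J$ into cells of length $\ell_{k+1}/10$. A pair of cells is *admissible* if the gap between them lies in $[\ell_{k+1}/3,\ell_k]$. There are $O(B^k)$ admissible pairs. For a fixed positive integer $n_0$ and a large constant $C_1$, set

$$n_k=n_0+Bk,\qquad t_k=C_1n_k^2\,\ell_k^{2\alpha-1}/\log\ell_k.$$

Uniformly in $k<k_*$, we have $n_k=O(\log L)$, $t_k\to\infty$ and $t_k=o(\ell_k)$.

A *bridge* consists of a node $u$ in the left cell and a node $v$ in the right cell, with slack in $[t_k,2t_k]$ and

$$\ell_k^{1/2}\le w_u\le\ell_k^{1/2+(1-\alpha)/4}.$$

Since $w_uw_v\asymp\ell_k$, both weights lie in $[\ell_k^{1/3},\ell_k^{2/3}]$. Their cubes are $O(M^2)$, so a bridge is an edge by Lemma B.1.

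Split the Poisson process into $n_k$ independent copies, each with a fraction $1/n_k$ of the intensity. For the bridges within one copy, (5) and (6) give

$$\mu\asymp n_k^{-2}\ell_k^{1-2\alpha}t_k\log\ell_k=C_1,\qquad\eta=O\big(n_k\ell_k^{-(1-\alpha)/2}\big)=o(1).$$

For large $C_1$, Lemma B.2 gives a bridge in each copy with probability at least $1/2$. An admissible pair therefore lacks a bridge with probability at most $2^{-n_k}$. Summing over pairs and levels, all admissible pairs have bridges with probability $1-O(2^{-n_0})-o(1)$.

**Step 3: recursion.** Let $D_k\ge0$ be the largest value of $T(p,q)-|x_p-x_q|$ over light nodes on $J$ at distance at most $\ell_k$.

Suppose that $\ell_{k+1}<x_q-x_p\le\ell_k$. Choose one cell inside $x_p+[0.1,0.3]\ell_{k+1}$ and one inside $x_q-[0.1,0.3]\ell_{k+1}$. They are admissible, so they have a bridge $uv$. Let $p'$ be the left exit of $u$ and $q'$ the right exit of $v$.

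Since $2W\ell_k^{2/3}<0.1\ell_{k+1}$, the nodes occur in the order $p,p',u,v,q',q$. Both end gaps have light endpoints and length at most $\ell_{k+1}$. Hence

$$D_k\le2D_{k+1}+2t_k+3W^2.$$

Lemma B.3 gives $D_{k_*}=O(L^\gamma)$. Using $B^{2\alpha-1}\ge16$ and $\log\ell_k\ge\gamma\log L$ for $k<k_*$, we obtain

$$D_0\le O(L^{2\gamma})+C\frac{L^{2\alpha-1}}{\log L}\sum_{k\ge0}8^{-k}(n_0+Bk)^2=O(n_0^2L/\Lambda).$$

As $n_0$ is arbitrary, $D_0=O_P(L/\Lambda)$.

For the nodes in the statement, use their inward exits. The separation assumption keeps these exits in order, so the claim holds with $D=D_0+2W^2$. ∎

Applying the proposition to $i',j'$ gives, conditionally on $i\leftrightarrow j$,

$$T\le X+O_P(L/\Lambda).\tag{7}$$

### C.2 The Lower Bound

**Proposition C.2.** *For $0<t\le L/4$, we have $\Pr(T\le L+t)\le Ct\Lambda/L$ in the exact model. The same bound holds for $\Pr(T\le X+t)$ in the linearized model.*

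*Proof.* In the linearized model, read $\sigma$ as arc distance. Set $\kappa=2t/L$, and call a pair *tight* if $(1-\kappa)w_uw_v\le\sigma(u,v)\le w_uw_v$.

Consider a path with the stated cost. By the triangle inequality, the nonnegative quantities $w_uw_v-\sigma(u,v)$ sum to at most $t$ along it. Its edges that are not tight therefore cost at most $t/\kappa=L/2$ in total. So its tight edges cost at least $L/2$. All its nodes are within arc distance $2L$ of $i$.

For a tight pair at arc distance $\ell\le4L$, the product $P\asymp\ell$ lies in an interval of length $O(\kappa\ell)$. Also $0\le\log w_u\le\log P$. By (5), the expected total cost of tight unmarked pairs in this region is at most

$$CL\log L\int_0^{4L}\kappa\ell^{1-2\alpha}\,d\ell=O(\kappa L\Lambda).$$

By (6), pairs with one marked node contribute $O(\kappa L^{2\alpha\beta}L^{2-2\alpha})$, which is smaller. The marked nodes are not adjacent. Markov's inequality completes the proof. ∎

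In the linearized model $\mathcal E=2\log(T/X)$ and $X\asymp L$. Thus (7) and Proposition C.2 prove Theorem 4.2. ∎

## Appendix D: Proofs of Theorems 5.1 and 5.2

### D.1 Accurate Paths Have One Long Edge

For $u$ within arc distance $L/4$ of $i$, let $\xi_u$ be its signed displacement from $i$, positive into $J$. Define $\xi_v$ in the same way for $v$ near $j$. Since $\sigma(u,v)=M\sin(\theta/2-(\xi_u+\xi_v)/M)$, Taylor's formula gives

$$\begin{aligned}\sigma(u,v)&=L-c(\xi_u+\xi_v)+O\big((\xi_u^2+\xi_v^2)s^2/L\big),\\ \sigma(i,u)&=|\xi_u|+O(\xi_u^2s^2/L),\end{aligned}\tag{8}$$

and similarly for $\sigma(v,j)$. Define

$$g(\xi)=|\xi|-c\xi,\qquad\psi=w_uw_v-\sigma(u,v),\qquad S(u,v)=g(\xi_u)+g(\xi_v)+\psi.$$

Note that $g(\xi)\ge s^2|\xi|/2$, and that $\psi\ge0$ on edges.

**Lemma D.1.** *If $T\le L+t$ with $0<t\le Ls^2/100$, then an optimal path traverses an edge from a node $u$ near $i$ to a node $v$ near $j$ with*

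$$|\xi_u|,|\xi_v|\le\frac{16t}{s^2},\qquad S(u,v)\le t+O\Big(\frac{t^2}{Ls^2}\Big),\qquad w_u,w_v\le\max\Big(\frac{17t}{s^2},L^\beta\Big).$$

*Proof.* Every node $y$ of the path satisfies $\sigma(i,y)+\sigma(y,j)\le L+t$. Its position divides one of the two arcs between $i$ and $j$ into lengths $\ell,\ell'$ with $\ell+\ell'\ge X$. A trigonometric identity gives

$$\sigma(i,y)+\sigma(y,j)-L=4M\sin\frac\ell{2M}\sin\frac{\ell'}{2M}\sin\frac{\ell+\ell'}{2M}\ge\frac2{\pi^3}s^2\min(\ell,\ell').$$

So every node is within $16t/s^2$ of $i$ or of $j$. These two windows are disjoint, and some edge $uv$ crosses from the first to the second.

The bound on $S$ follows from (8) and $T\ge\sigma(i,u)+w_uw_v+\sigma(v,j)$. The part of the path before $u$ costs at most

$$L+t-\sigma(u,j)\le t+\sigma(i,u)\le17t/s^2.$$

Unless $u=i$, its last edge costs at least $w_u$. The same argument applies to $v$. ∎

### D.2 The Limit Law

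Assume the hypotheses of Theorem 5.1(b), or those of Theorem 5.2 with $s^2\Lambda\to\infty$. In the second case $H\asymp\log L$ and $K^2H\asymp\Lambda$. In both cases $H\to\infty$ and $K^2s^2H\to\infty$. By passing to subsequences, we may assume that $s$ is bounded away from zero or tends to zero, and that either $W=1$ throughout or $W>1$ throughout.

Define

$$a=L(K^2s^2H)^{-1/3},\qquad\tau=as^2,\qquad w_*=\min\{(\lambda a)^{1/(2\alpha)},a\}.$$

Then $a=o(L)$, and substitution gives

$$\lambda^2L^{-2\alpha-1}a^2\tau H=1,\qquad\log(w_*^2/L)=H-O(\log H).\tag{9}$$

In particular, $a\gg\sqrt L$ and $\lambda a\gg L^\alpha$.

A *$z$-candidate* is a pair $(u,v)$ with $\psi\ge0$ and $S(u,v)\le z\tau$. It satisfies $|\xi_u|,|\xi_v|\le2za$ and $w_uw_v=(1+o(1))L$. Call it *regular* if both nodes are unmarked and

$$w_u,w_v\le w_*/H,\qquad\psi\ge\tau/H.$$

When $s\to0$, we also require $\xi_u,\xi_v\ge a/H$.

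**Step 1: counting regular candidates.** The set $\{\xi:g(\xi)\le t\}$ has length $t/(1-c)+t/(1+c)=2t/s^2$. Thus the triples $(\xi_u,\xi_v,\psi)$ of $z$-candidates have volume

$$\Big(\frac2{s^2}\Big)^2\frac{(z\tau)^3}6=\frac23z^3a^2\tau.$$

Regularity removes a fraction $o(1)$ of this volume. For $s\to0$, this uses the fact that negative offsets occupy an interval of length $O(\tau)=o(a)$.

Given $P=w_uw_v$, the weight $w_u$ ranges from $PH/w_*$ to $w_*/H$. The lower end tends to infinity and the upper end is $o(M)$. By (9), this range has logarithmic length $(1+o(1))H$. Equations (5) and (9) show that the mean number of regular $z$-candidates tends to $8\alpha^2z^3/3$.

By (6) and (9), a node of weight $w$ has

$$O(\lambda a\tau w^{2\alpha}L^{-2\alpha-1})=O\big(w^{2\alpha}/(\lambda aH)\big)\tag{10}$$

candidate partners in expectation. This is $o(1)$ for $w\le w_*$, so Lemma B.2 applies with $\eta=o(1)$.

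If $W>1$, regular candidates have weights at least $L/w_*\ge L^{1-1/(2\alpha)-o(1)}$. They are then independent of $\mathcal A$ in the Poisson coupling. If $W=1$, the event $\mathcal A$ is certain. In both cases,

$$\Pr(\text{no regular }z\text{-candidate}\mid i\leftrightarrow j)\to e^{-8\alpha^2z^3/3}.\tag{11}$$

**Step 2: a cheap path yields a regular candidate.** Fix $0<\varepsilon<z$. If $T\le L+z\tau$, Lemma D.1 gives a $(z+\varepsilon)$-candidate with weights $O(a)$.

The expected number of nodes in the two windows with weight above $H(\lambda a)^{1/(2\alpha)}$ is $O(H^{-2\alpha})$. So whp both weights of this candidate are at most $Hw_*$. The pair $(i,j)$ is not a candidate, and by (10), whp no other candidate contains a marked node.

For weights at most $Hw_*$, the logarithmic range in Step 1 still has length at most $H+O(\log H)$. The mean count is therefore asymptotically no larger than that of the regular candidates. Hence the irregular ones have mean count $o(1)$. We conclude that whp $T\le L+z\tau$ implies the existence of a regular $(z+\varepsilon)$-candidate.

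**Step 3: a regular candidate yields a cheap path.** For a regular candidate,

$$\frac{\max(w_u,w_v)^3}{M^2}\le\frac{a^3}{H^3M^2}=\frac{\tau a^2}{H^3L^2}\le\frac\tau H\le\psi.\tag{12}$$

It is therefore an edge by Lemma B.1. We claim that on $\mathcal A$, uniformly over regular $z$-candidates,

$$T(i,u)\le|\xi_u|+o_P(\tau).\tag{13}$$

If $W=1$, then $W(w_u+w_{i'})=o(a)$. If $W>1$, then $w_u\le(a\log^2L)^{1/(2\alpha)}$ and $a\ge\sqrt L$, so $W(w_u+w_{i'})\le aL^{-c_0}$. In either case $w_u\ge W$.

When $s$ is bounded away from zero, $\tau\asymp a$, and Lemmas B.3 and B.4 give (13).

When $s\to0$, we have $\lambda\asymp1$ and $\xi_u\ge a/H$, so Proposition C.1 applies to $i'$ and $u$. Its error terms are $o_P(\tau)$ by (12), the bound $w_{i'}^3/M^2=o(1)$, and

$$\tau\asymp(L/\Lambda)(s^2\Lambda)^{2/3}\gg L/\Lambda.$$

The polylogarithmic cost of reaching $i'$ is also $o(\tau)$. This proves (13).

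Using (13) at both ends, together with (8), gives

$$T\le|\xi_u|+w_uw_v+|\xi_v|+o_P(\tau)=L+S(u,v)+o_P(\tau).$$

So whp on $\mathcal A$, a regular $(z-\varepsilon)$-candidate forces $T\le L+z\tau$.

Combining Steps 2 and 3 with (11), and letting $\varepsilon\downarrow0$, we obtain

$$\Pr(T-L>z\tau\mid i\leftrightarrow j)\to e^{-8\alpha^2z^3/3}.$$

Finally, $\tau/L=(s^4/(K^2H))^{1/3}$ tends to zero, and $\tau\to\infty$. Lemma B.1 gives $\mathcal E=(2+o_P(1))(T-L)/L$, and (3) follows. ∎

### D.3 The Bias

Let $s$ be bounded away from zero. For the lower bound we may assume $T\le L+2\sqrt L$. Lemma D.1 gives an edge $uv$ whose offsets and weights are $O(\sqrt L)$. Since $w_uw_v\ge L-O(\sqrt L)$, both weights have order $\sqrt L$, so neither node is marked.

The part of the path before $u$ therefore costs at least $\max(\sigma(i,u),w_u)$, and likewise after $v$. Using (8) and $\max(|\xi|,w)-c\xi\ge(1-c)w$, we get

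$$T-L\ge(1-c)(w_u+w_v)-O(1)\ge2(1-c)\sqrt L-O(1).$$

Lemma B.1 turns this into the lower bound in Theorem 5.1(c).

Now suppose $K/L^{3/4}\to\infty$. Then $\lambda\ge L^{\alpha-1/4}$, so $W=1$. Fix a small $\varepsilon>0$ and count the pairs with

$$\frac{\xi_u}{\sqrt L},\frac{\xi_v}{\sqrt L}\in[1-3\varepsilon,1-2\varepsilon],\qquad\frac{w_u}{\sqrt L}\in[1,1+\varepsilon],\qquad\frac\psi{\sqrt L}\in[\varepsilon,2\varepsilon].$$

Equations (5) and (6) give $\mu\asymp K^2L^{-3/2}\to\infty$ and $\eta=O(K/L)=o(\mu)$. By Lemma B.2, such a pair exists whp. It satisfies $w_v/\sqrt L\in[1-\varepsilon,1+\varepsilon]$, and it is an edge by Lemma B.1.

A backbone node within $\zeta$ of $i$ has weight at most $1+\zeta$ and is adjacent to both $i$ and $u$. Another joins $v$ to $j$. By (8), the resulting five-edge path costs at most

$$(1+\zeta)(w_i+w_u+w_v+w_j)+\sigma(u,v)+\psi\le L+\big(2(1-c)+O(\varepsilon)+o(1)\big)\sqrt L.$$

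Letting $\varepsilon\downarrow0$ proves Theorem 5.1(c). ∎

### D.4 The Threshold and Small Angles

**Proof of Theorem 5.1(a).** Suppose $\mathcal E\le\delta$ for a small fixed $\delta$. Then $T\le(1+\delta)L$ for large $L$. The edge from Lemma D.1 has $w_uw_v\ge\sigma(u,v)\ge L/2$. One endpoint is therefore an unmarked node of weight at least $\sqrt{L/2}$ within distance $O(\delta L)$ of $i$ or $j$. The expected number of such nodes is $O(\lambda\delta L^{1-\alpha})=O(K\delta)$, which proves the probability bound.

If $K\to\infty$, part (b) gives consistency along subsequences with $K=o(L^{3/4})$. Along subsequences with $K\ge c_0L^{3/4}$, discard unmarked nodes until $K\sim L^{2/3}$. We still have $\lambda\ge\log^2L$, so the pair remains connected whp and part (b) applies. Restoring the nodes cannot increase the error. ∎

**Proof of Theorem 5.2.** It suffices to consider subsequences on which $s^2\Lambda$ tends to infinity or stays bounded. The first case is covered by Section D.2.

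In the second case, $(s^4/\Lambda)^{1/3}=O(1/\Lambda)$ and $X-L=O(Ls^2)=O(L/\Lambda)$. Equation (7) and Proposition C.2 then give $T-L\asymp_PL/\Lambda$ conditionally on $i\leftrightarrow j$. By Lemma B.1, $\mathcal E\asymp_P1/\Lambda$. ∎
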